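# Real numbers attained by non-deterministic weighted automata over Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a weighted automaton with rational weights that reads a random word from a finite Markov chain with rational probabilities. If the automaton is deterministic, its expected value is rational or infinite. Michaliszyn and Otop showed that with non-determinism it can be transcendental. We determine which real numbers occur for the sum and the limit-average value functions.

Both value functions give the same numbers: the total weights of weighted counter machines whose sums over computations converge absolutely at an exponential rate. Each such number is already attained for the uniform distribution over two letters. These numbers form a real closed field, which is closed under exponentials and logarithms and contains $\pi$, $e$, Euler's constant and all real periods. As an application, under the uniform distribution over at least two letters and up to null sets, non-deterministic limit-average automata with rational weights compute exactly the same functions as deterministic ones with weights from this field.

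**Keywords:** weighted automata, expected value, counter machines, periods

## 1 Introduction

A weighted automaton assigns a number to every word. The weights along a run are combined by a *value function*, and the word receives the infimum over its runs. We consider the sum on finite words and the limit average on infinite words. When the word is drawn from a Markov chain, the expected value of the automaton describes the average-case behaviour of a system.

*Rational and irrational values.* A deterministic automaton composed with a Markov chain is again a finite Markov chain, so its expected value, if finite, is rational [5]. Michaliszyn and Otop [14] initiated the study of the non-deterministic case. They built two automata whose expected values differ by the sum of a lacunary series, and concluded that at least one of the two values is transcendental. That argument identifies neither value.

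*The question.* We ask which numbers are expected values. Is there an automaton whose expected value is $\sqrt[3]{2}$, or $\pi$, or $e$? Even closure under negation is unclear, because non-determinism provides minima and no maxima.

#### Our contributions

We answer the question for the sum and the limit average, with rational weights and rational probabilities.

- We show that the finite expected values are exactly the *tame numbers*: the total weights of weighted counter machines that converge absolutely at an exponential rate. The answer is the same for both value functions, and the uniform distribution over two letters suffices (Theorem 1).
- We show that the tame numbers form a real closed field, closed under $\exp$ and under $\log$ of positive elements. It contains $\pi$, $e$ and Euler's constant (Theorem 8), as well as every real period, such as $\zeta(3)$ (Theorem 9). Each of its elements can be computed to $n$ bits in time polynomial in $n$ (Theorem 5).

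#### Applications

Both applications concern limit-average automata under the uniform distribution over at least two letters.

- Every such automaton agrees almost everywhere with a deterministic automaton with real weights [14]. We identify the weights that are needed and prove the converse: non-determinism is worth exactly as much as tame weights (Theorem 17).
- Non-deterministic limit-average automata are not closed under negation [4]. We show that those with almost surely finite values are closed under negation up to null sets (Corollary 18).

#### Related work

*Weighted automata on random words.* The closest work is [14]. Besides the example above, it proves that expected values cannot be computed exactly but can be approximated. Limit averages are closely related to Lyapunov exponents of random max-plus matrix products [13]. Splitting an automaton into components with almost surely constant values, as we do in Section 5.2, goes back to [13, 14].

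*Automata that check counters.* Universality of sum automata is undecidable [12]. The proof in [1] lets the automaton guess an error in an encoded computation of a counter machine, and we use the same idea. To attain a prescribed number we must also control the probability of each encoding and the contribution of the erroneous ones. Compressing counters and storing a tape in counters are classical techniques [6].

*Generating constants from coin flips.* The Buffon machines of Flajolet, Pelletier and Soria [7] realise many constants as success probabilities. They are programs that use string registers and other storage in addition to counters, and they branch on the contents of their memory. Their aim is simplicity, whereas our automata are large. Reading a digit at a geometrically distributed position, as in Lemma 6, is a trick of Knuth and Yao [10].

*Realisation theorems.* The analogous question has been answered for entropies of multidimensional shifts of finite type [8] and for values of absorbing games [2]. We know of no earlier answer for weighted automata.

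## 2 Preliminaries

**Weighted automata.** A *weighted automaton* $\mathcal A=(\Sigma,Q,Q_0,F,\delta,C)$ is a non-deterministic finite automaton with weights $C\colon\delta\to\mathbb Q$. The *cost* of a finite path is the sum of its weights. The empty path has cost $0$.

**Value functions.** A *Sum-automaton* assigns to a finite word the least cost of an accepting run on it. A *LimAvg-automaton* assigns to an infinite word the infimum, over all infinite runs on it, of $\limsup_n \frac1n(\text{cost of the first } n \text{ transitions})$. In both cases the value is written $\mathcal L_{\mathcal A}(w)$, and it is $\infty$ if there is no such run. A Sum-automaton is *total* if all its values are finite.

### 2.1 Probabilistic semantics

A *Markov chain* has finitely many states, an initial state, and edges labelled by letters and by positive rational probabilities. It generates a random infinite word. We abbreviate "bottom strongly connected component" to BSCC.

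In a *terminating* Markov chain each state also has a rational probability of stopping, and every state can reach one where this probability is positive. Such a chain generates a finite word whose length has an exponential tail.

The *expected value* of $\mathcal A$ is the expectation of $\mathcal L_{\mathcal A}(w)$. As in [14], the *uniform distribution* on $\{0,1\}^*$ gives the word $w$ probability $3^{-|w|-1}$. On infinite words, the uniform distribution makes the letters independent and equally likely.

### 2.2 Counter machines

A *(weighted counter) machine* $\mathcal C$ with $k$ counters has finitely many states, some of them *halting*, a non-halting initial state $p_0$, and a finite multiset of transitions $(p,\tau,\nu,r,p')$. Here $p$ is non-halting, $\tau\in\{0,1\}^k$ is a test, $\nu\in\{-1,0,1\}^k$ is an update with $\nu_j\ge0$ whenever $\tau_j=0$, and $r\in\mathbb Q$ is a weight. The transition is enabled in a configuration $(p,c)$, with $c\in\mathbb N^k$, if $\tau_j=\min(c_j,1)$ for all $j$. It leads to $(p',c+\nu)$.

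A *computation* $\sigma$ is a finite sequence of transitions leading from $(p_0,0)$ to a halting state. Its weight $\mathrm{wt}(\sigma)$ is the **product** of the weights of its transitions. Put
$$\|\mathcal C\|_\rho=\sum_\sigma|\mathrm{wt}(\sigma)|\,\rho^{|\sigma|}.$$

> A machine is *tame* if $\|\mathcal C\|_\rho<\infty$ for some $\rho>1$. It then *computes* the number $\sum_\sigma \mathrm{wt}(\sigma)$. Such numbers are *tame*, and $\mathbb F$ denotes the set of tame numbers.

We describe machines by programs. Unspecified weights are $1$, and to *abort* means to get stuck, which contributes nothing to the sum.

### 2.3 The characterisation

**Theorem 1.** *For a real number $\alpha$, the following conditions are equivalent:*

1. *$\alpha$ is the expected value of a Sum-automaton over a terminating Markov chain.*
2. *$\alpha$ is the expected value of a total Sum-automaton over the uniform distribution on $\{0,1\}^*$.*
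3. *$\alpha$ is the expected value of a LimAvg-automaton over a Markov chain.*
4. *Some LimAvg-automaton has value $\alpha$ on almost all words under the uniform distribution on $\{0,1\}^\omega$.*
5. *$\alpha$ is tame.*

Clearly (2) implies (1), and (4) implies (3). Lemma 11 and Theorem 12 show that (1) and (3), respectively, imply (5). Theorem 16 shows that (5) implies (2) and (4). The proof of Theorem 12 divides tame numbers, so we study $\mathbb F$ first.

## 3 Basic properties

**Fact 2.** *The following conditions hold:*

1. *A tame machine remains tame if the lengths of its computations grow by at most a constant factor.*
2. *The numbers computed by tame machines with $k$ counters form a $\mathbb Q$-vector space containing $\mathbb Q$.*

For (1), replace $\rho$ by a root of $\rho$. For (2), add an initial state that branches to the given machines, with the coefficients as weights.

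**Example 3.** Consider a machine that stores an integer in one counter, keeping the sign in its state. In each step it adds $-1$, $0$ or $1$, with weights $\frac18,\frac28,\frac18$, and it may halt when the integer is $0$. The sequences of $n$ additions have total weight $2^{-n}$, so the machine is tame. It computes $\sum_n\binom{2n}{n}8^{-n}=\sqrt2$.

A computation of weight $2^{-N}$ can afford $O(N)$ steps. The next lemma shows that this leaves room for binary arithmetic.

**Lemma 4.** *Let $0<\epsilon<1$. Suppose that $X\subseteq\mathbb N^m$ is decided by a one-tape deterministic Turing machine that uses $O(\log N)$ space and $O(N^{1-\epsilon})$ steps on binary inputs with entries at most $N$. Then a deterministic counter machine, given the input in its counters, decides $X$ in $O(N)$ steps.*

*Proof.* Represent the tape by two stacks of at most $A\log_2N$ bits, for a constant $A$, and fix an integer $c\ge2A/\epsilon$. Distribute the bits of each stack cyclically over $c$ counters, keeping the height modulo $c$ in the state. Each counter holds its bits behind a leading $1$, so its value is $O(N^{\epsilon/2})$.

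A push or a pop doubles or halves one counter, which takes $O(N^{\epsilon/2})$ steps with an auxiliary counter. Writing the input in binary by repeated halving takes $O(N)$ steps and $O(\log N)$ pushes. The simulation itself takes $O(N^{1-\epsilon/2})$ steps. ∎

**Theorem 5.** *The following conditions hold:*

1. *Every tame number can be approximated within $2^{-n}$ in time polynomial in $n$.*
2. *If $X\subseteq\mathbb N$ satisfies the assumption of Lemma 4, then $\sum_{\ell\in X}2^{-\ell}$ is tame.*

*Proof.* (1) Computations longer than $t$ contribute at most $\|\mathcal C\|_\rho\,\rho^{-t}$ in absolute value, so $t=O(n)$ steps suffice. Only $O(t^k)$ configurations are reachable in $t$ steps. For each length and each configuration, we compute the total weight of the sequences leading to it by dynamic programming. These weights are rationals of $O(t)$ bits.

(2) Choose $\ell$ by a loop of weight $\frac12$, and abort unless $\ell\in X$. The computation for $\ell$ has weight $2^{-\ell}$ and length $O(\ell+1)$. ∎

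For instance, the Liouville number $\sum_{n\ge1}2^{-n!}$ and the sum of $2^{-p}$ over all primes $p$ are tame.

## 4 The field of tame numbers

**Key ideas.** We let machines compute power series, and show that these series can be inverted and integrated. Cauchy's integral formula then gives the remaining closure properties. We write $\mathbb K=\mathbb F+i\mathbb F$, so that $\mathbb F=\mathbb K\cap\mathbb R$.

### 4.1 Power series

In this section a weight may be a term $c\,z_1^{m_1}\cdots z_d^{m_d}$ with $c\in\mathbb Q\cup i\mathbb Q$. Its absolute value is $|c|$, and tameness is defined as before. Let $\mathcal R_d$ be the set of power series computed by such tame machines.

The degree of $\mathrm{wt}(\sigma)$ is $O(|\sigma|)$, so every series in $\mathcal R_d$ converges on a polydisc of radius greater than $1$. We write $\|f\|$ for the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative, and $\|f\|\le\|\mathcal C\|_1$ if $\mathcal C$ computes $f$.

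**Lemma 6.** *The following conditions hold:*

1. *$\mathcal R_0=\mathbb K$, and $\mathcal R_d$ is a ring containing $\mathbb K[z_1,\dots,z_d]$.*
2. *If $g\in\mathcal R_d$ and $\|g\|<\frac12$, then $\sum_{j\ge0}g^j$ and $\sum_{m\ge0}g^{2^m}$ belong to $\mathcal R_d$.*
3. *If $f\in\mathcal R_d$ has no zero in the closed unit polydisc, then $1/f\in\mathcal R_d$.*
4. *If $f\in\mathcal R_d$, then $\int_0^{z_j}f\,dz_j\in\mathcal R_d$ and $f(1,\dots,1)\in\mathbb K$.*

*Proof.* By Fact 2, we may assume that machines empty their counters before halting.

(1) Sums are computed by branching, and products by running one machine after the other. A machine can record the accumulated power of $i$ in its state, and so compute the real and imaginary parts separately. Hence $\mathcal R_0=\mathbb K$.

(2) We first find a tame machine $\mathcal C$ for $g$ with $\|\mathcal C\|_1<1$. Take any tame machine for $g$, and let $\eta>0$. Choose $T$ such that the computations longer than $T$ have total absolute weight less than $\eta$. By counting to $T$ in the state, we obtain a tame machine with just these computations.

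The other computations sum to a polynomial over $\mathbb Q(i)$ of norm at most $\|g\|+\eta$. We compute it by single transitions, one for the real part and one for the imaginary part of each coefficient. The combined machine has $\|\mathcal C\|_1\le2\|g\|+3\eta$, which is less than $1$ for small $\eta$.

Now run $\mathcal C$ an arbitrary number $j\ge0$ of times. For the second series, also count $j$ and abort unless it is a power of two, which repeated halving checks in $O(j+1)$ steps. If the $j$ runs have total length $t$, the whole computation has length at most $c(t+1)$ for a constant $c$. By dominated convergence, $\|\mathcal C\|_{\rho^c}<1$ for some $\rho>1$. The $\rho$-norm of the new machine is then at most $\rho^c\sum_j\|\mathcal C\|_{\rho^c}^j<\infty$.

(3) This is the usual approximation argument for Wiener's lemma. The function $1/f$ is holomorphic on a polydisc of radius greater than $1$, so $\|1/f\|<\infty$. Choose a polynomial $q$ over $\mathbb Q(i)$ with $\|1/f-q\|<1/(2\|f\|)$. Then $g=1-qf$ satisfies $\|g\|<\frac12$, and $1/f=q\sum_jg^j$.

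(4) To evaluate at $(1,\dots,1)$, erase the variables. To integrate, we must multiply the weight of each computation $\sigma$ by $z_j/n$, where $n-1$ is its degree in $z_j$. We record $n$ in a fresh counter and use the binary expansion
$$\frac1n=\sum_{\ell\ge0,\ \ (2^\ell\bmod 2n)\,\ge\, n}2^{-\ell}.$$
After $\sigma$, the machine chooses $\ell$ with weight $2^{-\ell}$, aborts unless $(2^\ell\bmod2n)\ge n$, and halts with weight $z_j$. By repeated squaring, a Turing machine performs this test in space logarithmic and time polylogarithmic in $n+\ell$. By Lemma 4, the new computation has length $O(|\sigma|+\ell)$. Its absolute weight is $|\mathrm{wt}(\sigma)|\,2^{-\ell}$, so the new machine is tame. ∎

### 4.2 Integrals

A holomorphic function $G$ on an open set $\Omega\subseteq\mathbb C^d$ is *tame* if
$$G(c_1+r_1z_1,\dots,c_d+r_dz_d)\in\mathcal R_d$$
for all $c,r\in\mathbb Q(i)^d$ for which this substitution maps the closed unit polydisc into $\Omega$. By Lemma 6, the tame functions on $\Omega$ form a ring that contains the polynomials over $\mathbb K$ and the reciprocals of its zero-free elements. Restricting the domain and adding unused variables preserve tameness.

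A *box* is a product of $d$ oriented segments with endpoints in $\mathbb Q(i)$. All contours below are positively oriented rectangles with corners in $\mathbb Q(i)$.

**Lemma 7.** *If $G$ is tame on a neighbourhood of a box $B$, then $\int_BG\,dz_1\cdots dz_d\in\mathbb K$.*

*Proof.* Divide each segment into equal parts. Each resulting box is the image of $[0,1]^d$ under a substitution $z_j\mapsto c_j+r_jz_j$. If the parts are short enough, this substitution maps the closed unit polydisc into the domain of $G$. Apply Lemma 6(4) to each variable and multiply by $r_1\cdots r_d$. ∎

**Theorem 8.** *The set $\mathbb K$ is an algebraically closed field, closed under $\exp$ and under all branches of $\log$ of non-zero elements. Consequently, $\mathbb F$ is a real closed field, closed under $\exp$, $\sin$, $\cos$ and $\log$ of positive elements. It contains $\pi$, $e$ and Euler's constant $\gamma$.*

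*Proof.* Lemma 6 with $d=0$ shows that $\mathbb K$ is a field. By Lemma 7, it contains $\pi=\int_0^1\frac{4\,dt}{1+t^2}$.

*Roots.* Let $\xi$ be a root of multiplicity $m$ of a non-zero polynomial $P\in\mathbb K[z]$. For a small contour around $\xi$,
$$m\xi=\frac1{2\pi i}\oint\frac{zP'(z)}{P(z)}\,dz\in\mathbb K.$$
Thus $\mathbb K=\mathbb F(i)$ is algebraically closed, and $\mathbb F$ is real closed.

*Logarithms.* Let $\mathrm{Log}$ be the principal branch on $\Omega=\mathbb C\setminus(-\infty,0]$. For $\alpha\in\mathbb K\cap\Omega$,
$$\mathrm{Log}\,\alpha=\int_0^1\frac{(\alpha-1)\,dt}{1+t(\alpha-1)}\in\mathbb K.$$
Every logarithm of a non-zero element of $\mathbb K$ differs from such a number by an integer multiple of $\pi i$. Moreover, $\mathrm{Log}$ is tame on $\Omega$, because $\mathrm{Log}(c+rz)=\mathrm{Log}\,c+\int_0^z\frac{r\,dt}{c+rt}$.

*Exponentials.* Let $\alpha\in\mathbb K$ with $|\alpha|<1$. The only zero of $\mathrm{Log}\,z-\alpha$ in $\Omega$ is $e^\alpha$, and the derivative there is $e^{-\alpha}$. For a small contour around this zero,
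$$e^\alpha=\frac1{2\pi i}\oint\frac{dz}{\mathrm{Log}\,z-\alpha}\in\mathbb K.$$
For general $\alpha$, use $e^\alpha=(e^{\alpha/n})^n$.

*Euler's constant.* We use the classical formula $\gamma=\int_0^1G(t)\,dt$, where $G(t)=\frac1{\mathrm{Log}\,t}+\frac1{1-t}$. The function $G$ is tame on $\Omega\setminus\{1\}$, and its singularity at $1$ is removable. For a contour in the right half-plane around $[\frac14,1]$,
$$\int_{1/4}^1G(t)\,dt=\frac1{2\pi i}\int_{1/4}^1\oint\frac{G(y)}{y-t}\,dy\,dt\in\mathbb K.$$
Next, $\int_0^{1/4}\frac{dt}{1-t}=\log\frac43\in\mathbb K$. Finally, the images of $[\frac1{16},\frac14]$ under the maps $x\mapsto x^{2^m}$ tile $(0,\frac14]$. Substituting $t=x^{2^m}$ on each image gives
$$\int_0^{1/4}\frac{dt}{\log t}=\int_{1/16}^{1/4}\Big(\sum_{m\ge0}x^{2^m}\Big)\frac{dx}{x\log x}.$$
The series is tame on $|x|<\frac12$ by Lemma 6(2), so this integral belongs to $\mathbb K$ as well. ∎

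### 4.3 Periods

A *real period* is the value of an absolutely convergent integral of a rational function over a semialgebraic subset of $\mathbb R^d$, both defined over $\mathbb Q$ [11]. We use the following presentation, due to Ayoub [3, Section 2.2]; see [9] for the equivalence of the definitions of periods.

> Every period has the form $(2\pi i)^{-m}\int_{[0,1]^d}f$ for some $m\ge0$ and $d\ge1$, where $f$ is holomorphic on a neighbourhood of the closed unit polydisc and algebraic over $\mathbb Q(z_1,\dots,z_d)$.

**Theorem 9.** *Every real period is tame.*

*Proof.* Let $f$ be as above. We show that every $x\in[0,1]^d$ has a neighbourhood $U$ in $[0,1]^d$ such that $\int_Bf\in\mathbb K$ for all boxes $B\subseteq U$. By compactness, a fine subdivision of the cube then finishes the proof.

Let $P\in\mathbb Q[z,y]$ be irreducible with $P(z,f(z))=0$. The resultant $\Delta(z)$ of $P$ and $\partial_yP$ with respect to $y$ is a non-zero polynomial. Wherever $\Delta(z)\neq0$, the polynomial $P(z,\cdot)$ is non-zero and has simple roots.

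Pick $v\in\mathbb Q^d$ at which the top-degree homogeneous part of $\Delta$ does not vanish. Then $\zeta\mapsto\Delta(x+\zeta v)$ has finitely many zeros. Choose a small contour $R$ around $0$ that passes through none of them. For $z$ near $x$,
$$f(z)=\frac1{2\pi i}\oint_Rf(z+\zeta v)\,\frac{d\zeta}{\zeta}.$$

For $\zeta_0\in R$, the number $f(x+\zeta_0v)$ is a simple root of $P(x+\zeta_0v,\cdot)$. Choose a contour $R'$ around it with all other roots strictly outside. By continuity and the argument principle, for $(z,\zeta)$ near $(x,\zeta_0)$ there is no root of $P(z+\zeta v,\cdot)$ on $R'$, and
$$f(z+\zeta v)=\frac1{2\pi i}\oint_{R'}\frac{y\,\partial_yP(z+\zeta v,y)}{P(z+\zeta v,y)}\,dy.$$

By compactness, we can divide $R$ into finitely many segments with endpoints in $\mathbb Q(i)$ so that one contour $R'$ works on each segment, for all $z$ in a common neighbourhood $U$ of $x$. For $B\subseteq U$, the number $(2\pi i)^2\int_Bf$ is therefore a finite sum of integrals of rational functions over boxes on which the denominators do not vanish. Lemma 7 applies. ∎

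## 5 From automata to counter machines

Multiplying all weights by a positive integer multiplies all values by that integer. In this section we therefore assume that the weights are integers of absolute value at most $W$.

### 5.1 Sum-automata

Fix an automaton with $n$ states and a vector $x\in(\mathbb Z\cup\{\infty\})^Q$. For a finite word $u$, let $x_u(q)$ be the minimum, over all states $p$ and all paths from $p$ to $q$ on $u$, of $x(p)$ plus the cost of the path.

We add a state $\bot$ with $x(\bot)=0$ and with loops of weight $0$ on all letters. A *profile* of $x_u$ lists the states with finite entries in non-decreasing order of entries, together with the differences between neighbouring entries. These differences are the *gaps*, and there are at most $n$ of them.

**Lemma 10.** *A deterministic machine with $n$ counters, which receives $u$ letter by letter, can maintain a profile of $x_u$ in $O(|u|+1)$ steps in total.*

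*Proof.* Each gap is kept in its own counter. The list and the assignment of gaps to counters are kept in the state, and unused counters are zero. Call a gap *wide* if it exceeds $2W$. The wide gaps cut the list into *clusters*.

On receiving a letter, the machine spends $O(1)$ steps finding the wide gaps and moving the other gaps into its state. Consider a state $q$ whose new entry is finite. The minimum defining this entry is attained in the lowest cluster that contains a predecessor of $q$ on the given letter. Assign $q$ to that cluster.

New entries assigned to a lower cluster are smaller than those assigned to a higher one. Within a cluster, the machine knows all old and new entries relative to the least old entry. Hence it knows the new list. Each new gap is a known bounded integer plus the sum of a possibly empty group of old wide gaps, and these groups are disjoint.

The machine empties the counters of wide gaps that belong to no group. It adds up each group by moving units, one at a time, into the counter of the group with the smallest index. It then adds the bounded integers, using free counters for the empty groups.

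Consider the potential $\sum_jj\,c_j$, where $c_j$ is the value of counter $j$. Each unit moved or erased lowers it by at least $1$, and the remaining operations raise it by $O(1)$ per letter. The bound on the number of steps follows. ∎

**Lemma 11.** *Let $u$ be generated by a terminating Markov chain. Let $F\subseteq Q$ be such that $M=\min_{q\in F}x_u(q)$ is almost surely finite. Then:*

1. *$\mathbb E(M)$ is computed by a tame machine with $n$ counters.*
2. *For every $y\in\mathbb N^F$, the probability that $x_u(q)-M=y(q)$ for all $q\in F$ is tame.*

*In particular, every finite expected value of a Sum-automaton is tame.*

*Proof.* The machine follows the chain, using its probabilities as weights, and maintains a profile of $x_u$.

For (1), once the chain stops, it collects in one counter the gaps between $\bot$ and the first state of $F$ in the list. This counter holds $|M|$, and the list determines the sign of $M$. While the counter is positive, the machine either decrements it or halts with weight $\operatorname{sgn}M$. At zero it aborts. This produces exactly $|M|$ computations for the given path of the chain.

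For (2), the machine compares the gaps with constants and aborts unless the condition holds.

In both cases a path of the chain gives $O(|u|+1)$ computations, each of length $O(|u|+1)$. Since $|u|$ has an exponential tail, the machine is tame. For the last claim, let $x$ be $0$ on $Q_0$ and $\infty$ elsewhere. ∎

### 5.2 LimAvg-automata

**Proof plan.** We cut the random word into independent blocks that all connect the same pairs of states. At the cuts, the relevant differences between costs are bounded. They form a finite Markov chain whose parameters are tame by Lemma 11.

**Theorem 12.** *For a LimAvg-automaton $\mathcal A$ and a Markov chain, $\mathcal L_{\mathcal A}$ almost surely takes one of finitely many values from $\mathbb F\cup\{\infty\}$, each with rational probability. In particular, its expected value is tame or infinite.*

*Proof.* We take the edges of the chain as letters, and let $\mathcal A$ read an edge as its label. For a word $u$, let $B(u)$ be the Boolean matrix recording which pairs of states are connected by a path on $u$.

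*Blocks.* For each BSCC $S$ of the chain, fix a state $s\in S$. The matrices of non-empty closed paths at $s$ form a finite semigroup $T$. The minimal ideal of $T$ contains an idempotent $E$, and $ETE$ is a group with identity $E$ [15, Appendix A]. Fix a non-empty closed path $z$ at $s$ with $B(z)=E$.

Almost surely, the random word has a shortest prefix of the form $u_0zz$, where $z$ is the path chosen for some BSCC $S$. Let $R$ be the set of states reachable from $Q_0$ on $u_0z$. A deterministic finite automaton can wait for this prefix and then enter an absorbing state labelled $(S,R)$. Hence each pair $(S,R)$ has rational probability. We show that this pair almost surely determines the value.

For $m\ge1$, let $u_mzz$ be the shortest prefix of the remaining word that has this form and satisfies $EB(u_m)E=E$. Every path from $s$ can be extended to meet this condition. Indeed, extend it to a non-empty closed path $y$, and choose a closed path $y'$ such that $EB(y')E$ is the inverse of $EB(y)E$. Then $EB(yzy')E=E$, and it remains to append $zz$.

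The condition can be monitored with finite memory, so all $u_m$ exist almost surely. The random word is
$$u_0z\;v_1\,v_2\,v_3\cdots,\qquad\text{where } v_m=z\,u_m\,z\ \text{ and }\ B(v_m)=E.$$
By the strong Markov property, given $(S,R)$, the blocks $v_m$ are independent and identically distributed. Each is generated by a terminating Markov chain: generate $u_mzz$, and emit the letters through a queue of length $|z|$ that initially holds $z$. In particular, $\mu=\mathbb E(|v_1|)$ is a positive rational. Almost surely, $|v_m|=o(m)$, and the *$m$-th cut*, which is the end of $v_m$, lies at position $(\mu+o(1))m$.

*Classes.* Since $E$ is idempotent, it is a transitive relation. Among the states with $E(q,q)=1$, the condition $E(q,q')=E(q',q)=1$ is an equivalence relation. Fix a class $K$ of it. Starting from a vector $x_0\in\mathbb Z^K$, define
$$x_m(q)=\min_{p\in K}\big(x_{m-1}(p)+\mathrm{cost}(p,v_m,q)\big)\qquad(q\in K),$$
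where $\mathrm{cost}(p,v,q)$ is the least cost of a path from $p$ to $q$ on $v$. All these numbers are finite.

For $m\ge1$, the entries of $x_m$ differ by at most $2W|z|$. To see this, take an optimal path to $q$, and let $r$ be its state before the last factor $z$. For $q'\in K$ we have $E(r,q)=E(q,q')=1$, and so $E(r,q')=1$. We can therefore reach $q'$ by changing only the last $|z|$ transitions.

It follows that $y_m=x_m-\min x_m$ is a Markov chain on a finite set. Choose $x_0=y_0$ in one of its BSCCs. The increment $\min x_m-\min x_{m-1}$ is a function of $y_{m-1}$ and $v_m$. By Lemma 11 with $F=K$, the transition probabilities and the expected increment from each state are tame. The stationary distribution on the chosen BSCC is the unique solution of a linear system over the field $\mathbb F$, so its entries are tame too. By the ergodic theorem for finite Markov chains and the law of large numbers, there is $\lambda_K\in\mathbb F$ such that almost surely
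$$\min x_m=(\lambda_K\mu+o(1))\,m.\tag{1}$$

*The value.* Call $K$ *accessible* if $E(p,q)=1$ for some $p\in R$ and some, hence every, $q\in K$. We claim that the value of the word is almost surely the least $\lambda_K$ over the accessible classes, or $\infty$ if there are none.

Consider an infinite run, and let $q_m$ be its state at the $m$-th cut. The states that occur infinitely often in this sequence lie in one accessible class $K$. Thus $q_m\in K$ for all $m\ge j$, for some $j$. The cost of the run between the cuts $j$ and $m$ is at least $x_m(q_m)-x_j(q_j)$. By (1), the run has value at least $\lambda_K$.

Conversely, let $K$ be accessible. By König's lemma, there are $q_1,q_2,\ldots\in K$ with
$$x_m(q_m)=x_{m-1}(q_{m-1})+\mathrm{cost}(q_{m-1},v_m,q_m)\qquad\text{for all } m\ge2.$$
Take a run on $u_0zv_1$ that ends in $q_1$, and continue it through $q_2,q_3,\dots$ by cheapest paths. Its cost up to the $m$-th cut is $\min x_m+O(1)$. By (1) and $|v_m|=o(m)$, its value is $\lambda_K$. ∎

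## 6 From counter machines to automata

**Key ideas.** The random word proposes a computation, and the automaton checks it. There are two obstacles.

First, every letter costs a fixed factor in probability, whereas the weights of the machine may decay slowly, or even grow for a while. We speed the machine up until all but finitely many computations have encodings that are more probable than necessary. We record the excess as a *debt*, which the word repays with additional letters.

Second, the automaton responds to a false encoding with an unbounded negative *penalty*. In [14] the penalty is removed by subtracting the expected values of two automata. To obtain a single automaton, we make the expected penalty depend only on the number $k$ of counters, and show that three counters compute it for every $k$. The machine can then subtract, in advance, the penalty of the automaton that checks it.

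### 6.1 Speeding up a machine

**Lemma 13.** *Let $\mathcal C$ have $k$ counters, let $\rho>1$, and suppose that $A=\|\mathcal C\|_\rho<\infty$. For every $L\ge1$ there is a tame machine $\mathcal C_L$ with $k$ counters and $O(L^{2k})$ transitions, all of non-zero weight, which computes the same number as $\mathcal C$. Each of its computations satisfies*
$$|\mathrm{wt}(\sigma)|\le A\rho^{-L(|\sigma|-1)}.$$

*Proof.* Represent a configuration $(p,c)$ by the state $(p,c\bmod L)$ and the counter values $\lfloor c/L\rfloor$, taken coordinatewise. A *stretch* is a sequence of $L$ consecutive transitions of $\mathcal C$, or a shorter non-empty one that ends in a halting state.

The machine $\mathcal C_L$ has a transition $((p,m),\tau,\nu,r,(p',m'))$ whenever the total weight $r$ of the stretches from $(p,m+L\tau)$ to $(p',m'+L(\tau+\nu))$ is non-zero. A stretch changes each $\lfloor c_j/L\rfloor$ by at most $1$. A counter that is at least $L$ at the start of a stretch is positive before each of its steps. So the available stretches depend only on $p$, $m$ and $\tau$.

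Every computation of $\mathcal C$ splits uniquely into stretches. Hence the computations of $\mathcal C_L$ correspond to disjoint groups of computations of $\mathcal C$, and $\mathrm{wt}(\sigma)$ is the total weight of the group of $\sigma$. The omitted groups have total weight $0$. All computations in the group of $\sigma$ are longer than $L(|\sigma|-1)$, which gives
$$\sum_\sigma|\mathrm{wt}(\sigma)|\,\rho^{L(|\sigma|-1)}\le A.$$
This proves both tameness and the bound. ∎

### 6.2 Encoding computations

Let $I$ consist of eight *instructions*: $\mathsf{inc}$, $\mathsf{dec}$, the assertions $\mathsf{zero}$ and $\mathsf{pos}$, and four idle instructions, one of which is called $\mathsf{nop}$. For $y\in I^*$, let $c(y)$ be the number of occurrences of $\mathsf{inc}$ minus that of $\mathsf{dec}$. Define $g_1(y)$ as the minimum of

- the number $0$,
- the numbers $-|c(y')|$, for prefixes $y'$ of $y$ ending with $\mathsf{zero}$, and
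- the numbers $c(y')-1$, for prefixes $y'$ of $y$ ending with $\mathsf{pos}$.

Then $g_1(y)=0$ if all assertions in $y$ are true, and $g_1(y)\le-1$ otherwise.

The function $g_1$ is computed by a total Sum-automaton with three states $q_+,q_-,q_f$. All are initial, and only $q_f$ is accepting. Loops on $q_+$ and $q_-$ accumulate $c$ and $-c$, respectively, and loops on $q_f$ have weight $0$. On $\mathsf{zero}$, both $q_+$ and $q_-$ may move to $q_f$ with weight $0$. On $\mathsf{pos}$, the state $q_+$ may move to $q_f$ with weight $-1$.

For a given $k$, put
$$\Gamma=I^{k+1}\times\{0,1\},\qquad H=3k+4,\qquad Z=3^H,$$
and identify $\Gamma$ with $\{0,1\}^H$. A word $x\in\Gamma^*$ has $k+1$ *instruction tracks* and one *bit track*. Let $g(x)$ be the sum of $g_1$ over its instruction tracks. We call $x$ *correct* if $g(x)=0$. These definitions depend on $k$ alone.

**Lemma 14.** *Let $\beta$ be computed by a tame machine with $k$ counters. There is a function $s\colon\Gamma^*\to\{-1,0,1\}$, computed by a deterministic finite automaton, such that*
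$$\sum_{x\text{ correct}}s(x)\,Z^{-|x|}\ \in\ \frac\beta Z+\mathbb Q.$$

*Proof.* Take $A$, $\rho$ and $\mathcal C_L$ from Lemma 13, and let $t=2H$, so that $2^t\ge Z$. The transitions $a$ of $\mathcal C_L$ can be given distinct codes $\langle a\rangle\in\{0,1\}^h$ with $h=O(\log L)$. We can therefore fix $L$ such that
$$Z^{h+t+3}<\rho^L.\tag{2}$$

*Names.* Write the weight $r_a$ of a transition $a$ in the form
$$|r_a|=\mu_a\,Z^{-(h+t+2)}\,Z^{-b_a},\qquad b_a\in\mathbb Z,\quad 1/Z\le\mu_a<1.$$
The rational $\mu_a$ has an ultimately periodic base-$Z$ expansion $\sum_{j\ge1}d_{a,j}Z^{-j}$. A *name* of $a$ is a bit string $\langle a\rangle1^{j-1}0y$, where $j\ge1$ and $y\in\{0,1\}^t$ represents a number less than $d_{a,j}$. The names of all transitions form a regular prefix code, and
$$\sum_{u\text{ a name of }a}Z^{-(|u|+2)}=\mu_aZ^{-(h+t+2)}=|r_a|\,Z^{b_a}.\tag{3}$$

*Debts.* The debt of a computation $\sigma=a_1\cdots a_n$ is $b(\sigma)=b_{a_1}+\dots+b_{a_n}$. By Lemma 13,
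$$Z^{-b(\sigma)}\le|\mathrm{wt}(\sigma)|\,Z^{(h+t+3)n}\le A\rho^L\big(Z^{h+t+3}\rho^{-L}\big)^n.$$
By (2), only finitely many computations have negative debt.

Let $D\ge1$ be an integer bounding all $|b_a|$. We keep a running debt $b$, initially $0$ and possibly negative later. The quotient $\lfloor b/D\rfloor$ is counted on track $k+1$, and the remainder is kept in the finite automaton. A given change of $b$ by at most $D$ is carried out by one instruction $\mathsf{inc}$, $\mathsf{dec}$ or $\mathsf{nop}$, determined by the remainder.

*Encodings.* An *encoding* of a computation $\sigma$ with $b(\sigma)\ge0$ contains, for each of its transitions $a=(p,\tau,\nu,r,p')$ in turn:

1. a name of $a$ on the bit track;
2. one letter that asserts, on each track $j\le k$, $\mathsf{zero}$ if $\tau_j=0$ and $\mathsf{pos}$ otherwise;
3. one letter that performs $\nu$ on the first $k$ tracks and adds $b_a$ to the debt.

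These are followed by $b(\sigma)$ *paying* letters, each lowering the debt by $1$, and by a last letter with $\mathsf{zero}$ on track $k+1$. All unspecified instructions are $\mathsf{nop}$, and all unspecified bits are $0$. An encoding determines $\sigma$ and the chosen names. By (3), the sum of $Z^{-|x|}$ over the encodings $x$ of $\sigma$ is
$$Z^{-b(\sigma)-1}\prod_{j=1}^n|r_{a_j}|\,Z^{b_{a_j}}=\frac{|\mathrm{wt}(\sigma)|}{Z}.\tag{4}$$

A finite automaton checks that a word has this format, with any number of paying letters. It also checks that the named transitions form a path from the initial state to a halting state, and that the final remainder is $0$. If these checks succeed, let $s(x)$ be the sign of the product of the weights of the named transitions. Otherwise, let $s(x)=0$.

Suppose that $s(x)\ne0$. The assertions on the first $k$ tracks hold exactly when the named path is a computation $\sigma$. The assertion on track $k+1$ holds exactly when there are $b(\sigma)$ paying letters. So the correct words with $s(x)\neq0$ are precisely the encodings.

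By (4), the sum in the statement equals $\frac1Z\sum_{b(\sigma)\ge0}\mathrm{wt}(\sigma)$. It differs from $\beta/Z$ by finitely many rational terms. ∎

### 6.3 Cancelling the penalty

For $w\in\{0,1\}^*$, let $x(w)\in\Gamma^*$ be the sequence of its complete $H$-bit blocks. Define the penalty
$$\varphi(w)=\begin{cases}0&\text{if }x(w)\text{ is correct},\\ 2g(x(w))+1&\text{otherwise},\end{cases}$$
and let $J_k$ be its expected value under the uniform distribution.

**Lemma 15.** *For every $k$, the number $J_k$ is computed by a tame machine with three counters.*

*Proof.* Let $\theta=(2/3)^H$. The word $x(w)$ has length $n$ with probability $(1-\theta)\theta^n$. Given $n$, its tracks are independent and uniform. Let $y$ be its first track, and let $p_n$ be the fraction of words in $I^n$ all of whose assertions are true. Then
$$J_k=2(k+1)\,\mathbb E(g_1(y))+1-\sum_{n\ge0}(1-\theta)\theta^np_n^{k+1}.$$
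The track $y$ is generated by a terminating Markov chain, and $g_1$ is computed by a three-state automaton. By Lemma 11, three counters suffice for $\mathbb E(g_1(y))$.

For the series, choose $n$ with weight $(1-\theta)\theta^n$ and perform $k+1$ rounds, counted in the state. Each round moves $n$ from one of the first two counters to the other. For each unit moved, it chooses an instruction with weight $\frac18$ and executes it on the third counter, keeping the sign in the state. It aborts on a false assertion, and empties the third counter at the end of the round.

The computations for $n$ have length $O(n+1)$ and non-negative weights summing to $(1-\theta)\theta^np_n^{k+1}$. Hence this machine is tame, and Fact 2 finishes the proof. ∎

**Theorem 16.** *For every tame number $\alpha$, the following conditions hold under the uniform distribution over $\{0,1\}$:*

1. *Some total Sum-automaton has expected value $\alpha$.*
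2. *Some LimAvg-automaton has value $\alpha$ on almost all words.*

*Proof.* *The finite-word case.* Choose $k\ge3$ such that a tame machine with $k$ counters computes $\alpha$. By Lemma 15 and Fact 2, the number
$$\beta=3Z(\alpha-J_k)$$
is computed by a tame machine with the same number $k$ of counters. Take $s$ from Lemma 14 for this $\beta$. Let $s'(w)=s(x(w))$ if $H$ divides $|w|$, and $s'(w)=0$ otherwise. Define
$$f(w)=\min\big(2g(x(w))+1,\ s'(w)\big).$$

A total Sum-automaton computes $f$. For the first argument, take the product of $k+1$ copies of the automaton for $g_1$ with doubled weights. It reads $H$ bits per letter and ignores an incomplete last block. Using fresh initial states, add $1$ to the first transition. For the second argument, run the finite automaton for $s'$, guess the last letter, and pay $s'(w)$ on it. The disjoint union of these automata computes $f$ on non-empty words. On the empty word, both the union and $f$ have value $0$.

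If $x(w)$ is correct, then $f(w)=s'(w)$. Otherwise, $2g(x(w))+1\le-1\le s'(w)$, and so $f(w)=\varphi(w)$. A binary word of length $Hn$ has probability $Z^{-n}/3$. Therefore, for some rational $r$,
$$\mathbb E(f)=J_k+\frac13\sum_{x\text{ correct}}s(x)Z^{-|x|}=J_k+\frac\beta{3Z}+r=\alpha+r.$$
Non-empty words have probability $\frac23$. Subtracting $\frac32r$ from the first transition of every run gives expected value $\alpha$.

*The infinite-word case.* Let $\mathcal A$ be the automaton just constructed. We use the restart construction of [14]. Read the input in pairs of bits: $00$ and $01$ stand for the letters $0$ and $1$, the pair $10$ is ignored, and $11$ is a separator. Between separators, simulate $\mathcal A$ with weights multiplied by $8$. On a separator, move from an accepting state to any initial state. All auxiliary transitions have weight $0$.

The decoded words $w_1,w_2,\dots$ are independent and uniformly distributed on $\{0,1\}^*$. Each occupies $8$ input bits on average, including ignored pairs and its separator. Up to the $m$-th separator, every run costs at least $8\sum_{j\le m}\mathcal L_{\mathcal A}(w_j)$, and some run attains this bound for all $m$.

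Almost surely, this bound is $(8\alpha+o(1))m$, the $m$-th separator is at position $(8+o(1))m$, and the distance to the next separator is $o(m)$. Hence the value is almost surely $\alpha$. ∎

This completes the proof of Theorem 1.

## 7 Determinising and negating LimAvg-automata

In this section the alphabet $\Sigma$ has at least two letters, and the distribution is uniform. Deterministic automata may have real weights and missing transitions.

**Theorem 17.** *For a function $f\colon\Sigma^\omega\to\mathbb R\cup\{\infty\}$, the following conditions are equivalent:*

1. *$f$ agrees on almost all words with a non-deterministic LimAvg-automaton with rational weights.*
2. *$f$ agrees on almost all words with a deterministic LimAvg-automaton with weights in $\mathbb F$.*

*Proof.* Assume (1). The uniform distribution is given by a one-state chain whose edges are the letters. The proof of Theorem 12 gives a deterministic finite automaton that almost surely reaches an absorbing state determining the value. If this value is finite, it lies in $\mathbb F$, and we put it on the loops of that state. If it is infinite, we remove the loops. All other transitions get weight $0$.

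Assume (2). Almost surely, the run either stops at a missing transition or enters a BSCC in which no transition is missing. In such a BSCC, the averages converge almost surely to a fixed rational combination $\alpha$ of the weights, so $\alpha\in\mathbb F$.

Theorem 16 gives an automaton with rational weights and value $\alpha$ on almost all binary words. We adapt it to $\Sigma$ by ignoring all but two letters and multiplying its weights by $|\Sigma|/2$. Replace each such BSCC by the corresponding automaton, redirect the entering transitions to its initial states, and give weight $0$ to all transitions outside these automata. If the initial state already lies in such a BSCC, use the corresponding automaton alone. The suffix read after entering a BSCC is uniformly distributed, so the result agrees with $f$ almost everywhere. ∎

No proper subfield of $\mathbb F$ can replace $\mathbb F$ in Theorem 17. Indeed, the finite values that a deterministic automaton takes with positive probability are rational combinations of its weights, and by Theorem 16 every tame number must occur.

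**Corollary 18.** *If a LimAvg-automaton $\mathcal A$ with rational weights has finite values on almost all words, then some LimAvg-automaton $\mathcal B$ with rational weights satisfies $\mathcal L_{\mathcal B}(w)=-\mathcal L_{\mathcal A}(w)$ for almost all $w$.*

*Proof.* Take the deterministic automaton for $\mathcal A$ from Theorem 17. Its averages converge almost surely, so negating its weights negates its value almost everywhere. The new weights belong to $\mathbb F$, and Theorem 17 gives $\mathcal B$. ∎

## References

[1] S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.

[2] A. Asadi, K. Chatterjee. Values of absorbing recursive games express all real algebraic numbers. arXiv:2609.11583, 2026.

[3] J. Ayoub. Periods and the conjectures of Grothendieck and Kontsevich–Zagier. *Newsletter of the European Mathematical Society* 91, 2014.

[4] K. Chatterjee, L. Doyen, T. A. Henzinger. Expressiveness and closure properties for quantitative languages. *Logical Methods in Computer Science* 6(3), 2010.

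[5] K. Chatterjee, T. A. Henzinger, J. Otop. Quantitative automata under probabilistic semantics. *LICS*, 2016.

[6] P. C. Fischer, A. R. Meyer, A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory* 2, 1968.

[7] P. Flajolet, M. Pelletier, M. Soria. On Buffon machines and numbers. *SODA*, 2011.

[8] M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171, 2010.

[9] A. Huber, S. Müller-Stach. *Periods and Nori Motives*. Springer, 2017.

[10] D. E. Knuth, A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, 1976.

[11] M. Kontsevich, D. Zagier. Periods. In *Mathematics Unlimited: 2001 and Beyond*. Springer, 2001.

[12] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation* 4, 1994.

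[13] G. Merlet. Cycle time of stochastic max-plus linear systems. *Electronic Journal of Probability* 13, 2008.

[14] J. Michaliszyn, J. Otop. Non-deterministic weighted automata evaluated over Markov chains. *Journal of Computer and System Sciences* 108, 2020. doi:10.1016/j.jcss.2019.10.001.

[15] J. Rhodes, B. Steinberg. *The q-theory of Finite Semigroups*. Springer, 2009.
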